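# $k$NN Attention with Positional Encodings: Sub-Quadratic Training and Generation at Any Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-quadratic algorithms for attention with unbounded scores, including $k$NN attention, rely on a geometric index over the keys. Relative positional encodings defeat such an index, because every query sees a different point set. We show that they do not force quadratic time. For every fixed head dimension and every piecewise polynomial score of the query, the key and their relative position, we compute softmax attention and $k$NN attention in time $n^{2-\Omega(1)}$. The bound holds for every $k$ and is polylogarithmic in the inverse temperature and the inverse error. All gradients can be computed within the same bound. For an arbitrary additive positional bias, tokens can also be generated one at a time in amortized time $n^{1-\Omega(1)}$ each. The method extends to attention of every order, and makes AlphaFold's triangle attention truly sub-cubic at any temperature.

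## 1 Introduction

The cost of a Transformer on a long input is dominated by self-attention, which scores all $n^2$ pairs of tokens. Provable speedups are known in two main regimes. When the entries are small, the attention matrix has low approximate rank, and the forward and backward passes take almost linear time (Alman and Song, 2023, 2024). When the entries are large, attention behaves like a nearest-neighbor search, and the algorithms are geometric.

The second regime is the home of $k$NN attention. Haris (2024) analyzed it by combining a nearest-neighbor index with lazy Gumbel sampling. That analysis has running time polynomial in $1/\varepsilon$, and its errors for the key and value gradients grow like $\varepsilon n$. For fixed head dimension $d$ and arbitrary temperature, Gupta et al. (2025) obtained time $\widetilde O(n^{2-1/d})$ with polylogarithmic dependence on $1/\varepsilon$. Huang and Chen (2026) improved this to $\widetilde O(n^{2-2/(\lfloor d/2\rfloor+1)})$ for $d\ge 2$.

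All of these geometric algorithms need the score to be $\langle q_i,k_j\rangle$. Many widely used architectures score differently:

| Mechanism | Score |
|---|---|
| Learned relative bias (Raffel et al., 2020) | $\langle q_i,k_j\rangle+\beta_{i-j}$ |
| Relative embeddings (Shaw et al., 2018) | $\langle q_i,k_j+r_{i-j}\rangle$ |
| Generalized rotary encodings (Alman and Song, 2025) | $q_i^TW_{i-j}k_j$ |
| Triangle attention (Jumper et al., 2021) | $\langle q_{ab},k_{ac}\rangle+\beta_{bc}$ |

For small entries, low-rank methods can be combined with the FFT to handle relative positions (Luo et al., 2021; Alman and Song, 2025). For large entries and arbitrary positional tables, we know of no polynomial improvement over brute force for any row of this table, even when $d=1$. There was a good reason: the first row contains $(\max,+)$-convolution, and the last contains all-pairs shortest paths (Appendix C).

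Alman and Vassilevska Williams (2026) recently found faster algorithms for those two problems. In both, the score is a *sum* of three table entries and only its maximum is needed. Attention multiplies entries of different tables and aggregates all nearly maximal scores, of which there may be very many. During generation, the queries are also unknown in advance. This paper addresses these three difficulties.

**Notation.** Let $[n]=\{1,\dots,n\}$. Inputs are *$\lambda$-bit numbers*, meaning multiples of $2^{-\lambda}$ of magnitude at most $2^\lambda$, where $\lambda\ge\log_2 n$. The temperature is absorbed into the inputs. We work on a word RAM. The notation $\widetilde O$ hides a polynomial in $\lambda$ and $\log(1/\varepsilon)$, whose degree may depend on the fixed parameters.

A *piecewise polynomial* is given by finitely many *break polynomials* $H_1,\dots,H_m$ and one polynomial piece for each vector of their signs in $\{-,0,+\}^m$. Fixed piecewise polynomials have integer coefficients. Every fixed network of additions, multiplications and ReLUs has this form, with its weights treated as inputs.

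We consider two layouts.

* In the **sequence layout**, the entries are the pairs $(i,j)\in[n]^2$, with features $x=(q_i,k_j,r_{i-j})\in(\mathbb R^d)^3$. The *lines* are the rows (fixed $i$), the columns (fixed $j$) and the diagonals (fixed $i-j$).
* In the **grid layout** of order $t\ge2$, the entries are the tuples $\mathbf i\in[n]^t$, with features $x=(X_1(\mathbf i_{-1}),\dots,X_t(\mathbf i_{-t}))\in(\mathbb R^d)^t$. Here $\mathbf i_{-s}$ omits coordinate $s$. A *line* in direction $s$ fixes $\mathbf i_{-s}$, and the *rows* are the lines in direction $t$.

In both layouts each line carries one feature vector, and an entry sees the vectors of the lines through it. Fix piecewise polynomials $F$ (the score) and $G$ (the value). Ordinary value vectors are stored among the key's features, and we treat one output channel at a time.

For a row $R$, let $S_R$ be its $k$ entries of highest score, with ties going to the smaller index. Identifying an entry with its features, define
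$$
P(x)=\frac{\mathbf 1[x\in S_R]\,e^{F(x)}}{\sum_{x'\in S_R}e^{F(x')}},\qquad O_R=\sum_{x\in R}P(x)G(x). \tag{1}
$$
This is $k$NN attention, and $k=n$ is full softmax attention. We write $T_\gamma=n^{2-\gamma}$ in the sequence layout and $T_\gamma=n^{t-\gamma}$ in the grid layout.

Our one algebraic tool is the following result.

**Lemma 1** (Bringmann and Gorbachev, 2026, Theorem 1.1). *For every $t\ge2$ there is $\alpha_t\in(0,1]$ with the following property. Given word-size integers $Y_s(\mathbf i_{-s},\ell)$ for $s\in[t]$ and $\ell\le n^{\alpha_t}$, the sums $\sum_\ell\prod_{s=1}^tY_s(\mathbf i_{-s},\ell)$ can be computed for all $\mathbf i\in[n]^t$ in time $n^t\,\mathrm{polylog}(n)$.*

Longer integers can be split into words, at a cost polynomial in their length. The other results we cite are stated in Appendix A.

### 1.1 Our Contributions

#### 1.1.1 The Forward Pass for Arbitrary Scores

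**Theorem 2.** *Fix a layout, $d$, $F$ and $G$. There are $\gamma>0$ and a Las Vegas algorithm that, for any $k\in[n]$ and $\varepsilon\in(0,1)$, computes every $O_R$ within additive error $\varepsilon$ in expected time $\widetilde O(T_\gamma)$. For the first and last scores in the table, with ordinary values, $\gamma=\Omega(d^{-4})$.*

A causal mask is covered by placing a sufficiently negative bias on the offsets $i-j<0$.

#### 1.1.2 Approximating the Backward Pass

**Theorem 3.** *In the same setting, let $\phi$ be a loss with given $\lambda$-bit derivatives $D^O_R=\partial\phi/\partial O_R$. The gradient of $\phi$ with respect to all input features, including the positional ones, can be computed within entrywise error $\varepsilon$ in expected time $\widetilde O(T_\gamma)$.*

As in automatic differentiation, the sets $S_R$ and the active pieces of $F$ and $G$ are held fixed.

#### 1.1.3 Generation in Sublinear Time per Token

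**Theorem 4.** *Fix $d$. There is $\gamma>0$ such that the following holds for every bias table $\beta_0,\dots,\beta_{n-1}$ given in advance. Suppose the tokens $(q_i,k_i,v_i)$ arrive one at a time and may depend on earlier outputs. Causal softmax attention with scores $\langle q_i,k_j\rangle+\beta_{i-j}$ can be output within error $\varepsilon$, before the next token arrives, in amortized expected time $\widetilde O(n^{1-\gamma})$. For $k$NN attention the time is $\widetilde O(n^{1-\gamma}+kn^{1/4})$.*

**Techniques and their sources.** There are two main steps. The first (Lemma 7) shows that the sign of any polynomial in the features is almost everywhere determined by a short list of product-form tests. It extends the trick of Fredman (1976), used for real weights by Chan, Vassilevska Williams and Xu (2022), from sums to polynomials. Its geometric ingredient is the random sampling of Clarkson (1987) and Meiser (1993). Earlier combinations of geometry with matrix products or with Fredman's trick appear in Chan (2010) and Barba et al. (2019).

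The second step (Lemma 10) moves the matrix products offline. It combines centerpoint pruning, in the style of the center-of-gravity method, with precomputed supporting hyperplanes. Throughout, we follow Gupta et al. (2025) in restricting to a window of scores and expanding the exponential there.

**Scope.** The dimension is fixed and the exponents $\gamma$ are tiny, so these are not practical algorithms. We do not improve the bounds for attention without positional terms. When $d\to\infty$, even that case needs time $n^{2-o(1)}$ under the Orthogonal Vectors Hypothesis (Saha, Xu and Ye, 2026).

## 2 $k$NN Attention as a Summation Problem

### 2.1 Reformulating Attention as Line Sums

Everything in this paper reduces to one exact computation.

**Theorem 5** (Line sums). *Fix a layout, $d$ and break polynomials $H_1,\dots,H_m$. There is $\gamma>0$ with the following property. Let $W$ be a piecewise polynomial with these breaks, whose pieces have degree and rational coefficient length at most $D$. Then the sums of $W$ over all lines can be computed exactly in expected time $\widetilde O(T_\gamma)\cdot\mathrm{poly}(D)$.*

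We prove this in Sections 2.2 and 2.3. To apply it, we need an approximate exponential. For an integer $\tau\ge1$, let $E$ be the Taylor polynomial of $e^u$ of degree $8\tau$, and put $\widehat e(u)=\mathbf 1[u\ge-\tau]\,E(u)$. On $[-\tau,0]$ the Taylor remainder is at most $\tau^{8\tau+1}/(8\tau+1)!\le e^{-\tau}$. Hence
$$
|\widehat e(u)-e^u|\le e^{-\tau}\qquad\text{for all }u\le0. \tag{2}
$$

**Lemma 6.** *For any fixed piecewise polynomial $W$, the sums of $P(x)W(x)$ over all lines can be computed within error $\varepsilon$ in expected time $\widetilde O(T_\gamma)$, for some $\gamma>0$.*

*Proof.* All scores have magnitude $2^{O(\lambda)}$ and are multiples of some $\Delta=2^{-O(\lambda)}$. Let $j$ be the index of an entry within its row. Store $\Delta j/2^{\lambda+1}$ as an extra feature of the key (of $X_1$, in the grid layout), and put $F'=F-\Delta j/2^{\lambda+1}$. Within a row the values of $F'$ are distinct, and they order the entries as in the definition of $S_R$.

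Give each row a threshold $\theta_R$ as an extra feature. One application of Theorem 5 counts, in every row, the entries with $F'\ge\theta_R$. A binary search of $O(\lambda)$ rounds, run on all rows simultaneously, finds thresholds with $S_R=\{F'\ge\theta_R\}$. The same procedure applied to $F$ finds each row maximum $M_R$.

Define
$$
a(x)=\mathbf 1[F'\ge\theta_R]\,e^{F-M_R},\qquad \widehat a(x)=\mathbf 1[F'\ge\theta_R]\,\widehat e(F-M_R).
$$
With $M_R$ and $M_R-\tau$ stored as row features, $\widehat a$ is piecewise polynomial with a fixed set of breaks. By (2), $|\widehat a-a|\le e^{-\tau}$.

The normalizer $Z_R=\sum_{x\in R}a(x)$ is at least $1$. Theorem 5 computes $\sum_{x\in R}\widehat a(x)$, which is within $ne^{-\tau}$ of $Z_R$. When $ne^{-\tau}\le1/2$, inverting and rounding gives a row feature $\rho_R$ with $|\rho_R-1/Z_R|\le3ne^{-\tau}$. Therefore
$$
|\rho_R\,\widehat a(x)-P(x)|\le7ne^{-\tau}.
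$$

Finally, apply Theorem 5 to $\rho_R\,\widehat a\,W$. A line has at most $n$ entries and $|W|\le2^{O(\lambda)}$, so $\tau=O(\lambda+\log(1/\varepsilon))$ suffices. ∎

Taking $W=G$ proves Theorem 2, apart from the explicit exponent, which is derived in Remark 8.

### 2.2 Deciding Signs via Random Pivots

We now work in the grid layout. A *cell* is a subset of $[n]^t$ whose indicator has the form $\prod_{s=1}^tZ_s(\mathbf i_{-s})$ for $0/1$ tables $Z_s$. We represent a cell by these tables. Cells are the cylinder intersections of multiparty communication, and an intersection of cells is a cell.

**Lemma 7.** *Fix $t\ge1$, $d$ and a polynomial $H$. There is a constant $C$ such that for every $\eta\in(0,1]$, a randomized algorithm running in time $\widetilde O(n^{t-1}\eta^{-C})$ outputs $O(\eta^{-C})$ disjoint labeled cells satisfying:*

1. *on each cell, the sign of $H(x)$ equals the label;*
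2. *the expected fraction of $[n]^t$ lying in no cell is at most $\eta$.*

The tables are arbitrary, so the features of a random entry are not independent. Partitioning each feature space separately would not work, because all entries could lie near the surface $H=0$. We instead describe a row's features relative to a few other entries of the same row.

*Proof.* We use induction on $t$. For $t=1$ there is only one feature vector, so one cell suffices and $C=0$.

Let $t\ge2$ and write an entry as $(\mathbf a,c)$, where $\mathbf a=\mathbf i_{-t}$ is its row. Collecting terms, write
$$
H(x)=\langle z(\mathbf a),h_c(\mathbf a)\rangle,\qquad z(\mathbf a),\ h_c(\mathbf a)\in\mathbb R^p,
$$
for a constant $p\ge2$. Here $z$ is a fixed polynomial map of the features in $X_t$, and $h_c$ is a fixed polynomial map of the features in $X_1,\dots,X_{t-1}$.

*Step 1: Pivots and names.* Draw $c_1,\dots,c_r\in[n]$ independently and uniformly, where $r=\lceil K\eta^{-2}\rceil$ for a large constant $K=K(p)$. The same indices serve all rows. The *pivots* of row $\mathbf a$ are the vectors $g_1,\dots,g_{r+p}$, consisting of $h_{c_1}(\mathbf a),\dots,h_{c_r}(\mathbf a)$ and the standard basis of $\mathbb R^p$.

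A *name* is a tuple $\nu=(\pm,u_1,\dots,u_{p-1})$ with $u_s\in[r+p]$. There are $V=2(r+p)^{p-1}$ names. In row $\mathbf a$, the name $\nu$ denotes the vector $y_\nu$ defined by
$$
\langle y_\nu,h\rangle=\pm\det(g_{u_1},\dots,g_{u_{p-1}},h)\qquad\text{for all }h\in\mathbb R^p. \tag{3}
$$

*Step 2: Each row chooses a list of names.* Fix a row and write $z=z(\mathbf a)$. Choose signs $\epsilon_u\in\{\pm1\}$ with $\epsilon_u\langle z,g_u\rangle\ge0$. The cone
$$
\{y:\ \epsilon_u\langle y,g_u\rangle\ge0\text{ for all }u\}
$$
contains $z$. It lies in an orthant, so it is generated by its extreme rays. Each extreme ray is orthogonal to $p-1$ linearly independent pivots, and is therefore spanned by some $y_\nu$.

By Carathéodory's theorem, there is a list $\nu_1,\dots,\nu_m$ with $0\le m\le p$ such that:

* $z$ is a strictly positive combination of the linearly independent vectors $y_{\nu_1},\dots,y_{\nu_m}$;
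* no pivot has positive inner product with one of these vectors and negative inner product with another.

The row takes the first such list, found by exhaustive search.

Call $(\mathbf a,c)$ *mixed* if the numbers $\langle y_{\nu_s},h_c\rangle$, $s\le m$, include both a positive and a negative one. If the entry is not mixed, their signs determine the sign of $H(x)=\langle z,h_c\rangle$.

*Step 3: Few entries are mixed.* Fix a row and two names $\nu,\nu'$, and condition on the at most $2p$ samples they mention. The set
$$
\{c:\ \langle y_\nu,h_c\rangle>0>\langle y_{\nu'},h_c\rangle\}
$$
is then fixed. If it has more than $\eta n/(4p^2)$ elements, it avoids all remaining samples with probability at most $(1-\eta/4p^2)^{r-2p}$. For large $K$, this probability times $V^2$ is at most $\eta/4$.

For any two names on the row's list, the set does avoid all samples, by Step 2. So with probability at least $1-\eta/4$, the row has at most $\eta n/4$ mixed entries. The expected fraction of mixed entries is at most $\eta/2$.

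*Step 4: Recursion.* Fix a name $\nu$ and an index $c$. By (3), $\langle y_\nu,h_c\rangle$ is a polynomial in the entries of $X_1,\dots,X_{t-1}$ at index $c$ and at the sampled indices mentioned by $\nu$. **It does not involve $X_t$.**

Concatenating these entries table by table gives a grid layout of order $t-1$ on the tuples $\mathbf a$, with feature dimension at most $pd$. The polynomial belongs to a fixed finite family, determined by the sign of $\nu$ and by which of its pivots are basis vectors. Apply the induction hypothesis with parameter $\eta/(2V)$, and let $C'$ be the largest exponent over this family. We obtain at most $L'=O((V/\eta)^{C'})$ labeled cells for each pair $(\nu,c)$.

For $\ell\le L'$ and a sign $\sigma$, let $Z_{\nu,\ell,\sigma}$ be the set of entries $(\mathbf a,c)$ such that the $\ell$-th cell for $(\nu,c)$ contains $\mathbf a$ and has label $\sigma$. This is a cell of $[n]^t$, because each of the first $t-1$ tables may depend on $c$. For fixed $\nu$ these cells are disjoint.

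*Step 5: Output.* Consider every list $\nu_1,\dots,\nu_m$ and every choice of $(\ell_s,\sigma_s)_{s\le m}$ in which the $\sigma_s$ do not include both $+$ and $-$. Output the cell
$$
\{(\mathbf a,c):\text{ row }\mathbf a\text{ chose this list}\}\ \cap\ \bigcap_{s\le m}Z_{\nu_s,\ell_s,\sigma_s}.
$$
Its label is the nonzero sign among the $\sigma_s$, or $0$ if there is none. The output cells are disjoint, and Step 2 shows that the labels are correct.

An entry is missed only if it is mixed or the recursion misses it for some name. The expected fraction missed is at most $\eta/2+V\cdot\eta/(2V)=\eta$.

Since $V=O(\eta^{-2(p-1)})$, the number of cells is $O((VL')^p)=O(\eta^{-C})$ for
$$
C=2p^2(1+C'). \tag{4}
$$
Step 2 takes $\widetilde O(rV^p)$ time per row. Step 4 makes $Vn$ calls of cost $\widetilde O(n^{t-2}(V/\eta)^{C'})$ each. Step 5 takes $\widetilde O(n^{t-1})$ time per cell. All of these fit the stated bound. ∎

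### 2.3 From Cells to Line Sums

A monomial restricted to a cell has exactly the product form required by Lemma 1. The few entries outside the cells can be located with the same lemma.

> **Algorithm 1: Line sums in one direction**
> 1. Build disjoint cells on which all break polynomials have constant sign, with $\eta=g^{-2}$.
> 2. Cut every line into segments of $g$ consecutive entries.
> 3. Use Lemma 1 to compute, for every segment, the number of covered entries and the sum of $W$ over them.
> 4. Recompute by brute force every segment that has an uncovered entry.
> 5. Add up the segments of each line.

*Proof of Theorem 5 for the grid layout.* Apply Lemma 7 to each $H_u$ with parameter $\eta/m$, and intersect the resulting cells. This gives $L=O(\eta^{-C})$ disjoint cells, where $C$ is now the sum of the $m$ exponents. On each cell $W$ agrees with one known piece. Set
$$
\gamma=\frac{\alpha_t}{2C+3},\qquad g=\lceil n^\gamma\rceil,\qquad \eta=g^{-2}.
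$$
For large $n$ we have $Lg=O(g^{2C+1})\le(n/g)^{\alpha_t}$.

Fix a direction $s$ and one of the $\mathrm{poly}(D)$ monomials of degree at most $D$. A monomial is a product of $t$ factors, one from each table. Its contribution to $W$ on the covered entries therefore has the form
$$
\sum_{\ell\le L}\ \prod_{s'=1}^tY_{s'}(\mathbf i_{-s'},\ell),
$$
where the tables $Y_{s'}$ absorb the indicator of cell $\ell$ and the coefficient of the monomial on that cell. A common denominator makes all entries integers.

Write $i_s=(J,u)$, where $J$ is a segment and $u\in[g]$, padding with zeros if needed. The factor $Y_s$ does not depend on $J$. Hence the segment sums form a product as in Lemma 1, with inner index $(\ell,u)$, one outer dimension $n/g$, and $t-1$ outer dimensions $n$.

Split this product into $O(g^{t-1})$ products with all outer dimensions $n/g$. Together they take time $\widetilde O(n^t/g)\cdot\mathrm{poly}(D)$. The same computation with $W=1$ counts the covered entries of each segment.

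In expectation at most $\eta n^t$ segments contain an uncovered entry. Step 4 thus evaluates $W$ at most $g\eta n^t=n^t/g$ times in expectation. The output is exact for every outcome of the randomness. ∎

*Proof of Theorem 5 for the sequence layout.* We use the standard tiling of a convolution by matrix products (Bremner et al., 2014). Let $N=\lceil\sqrt n\rceil$ and $i_0=1$. Write
$$
i=i_0+Na+b,\qquad j=Na+c,\qquad\text{so that}\qquad i-j=i_0+b-c, \tag{5}
$$
where $0\le a,b<N$ and $-N^2<c\le n$. Every pair $(i,j)$ has exactly one such representation. The query depends on $(a,b)$, the key on $(a,c)$, and the offset on $(b,c)$.

Cut the range of $c$ into $O(N)$ intervals of length $N$. Each interval gives a grid layout of order three, which we call a *tile*. Positions out of range receive zero features, and we multiply $W$ by $0/1$ features indicating that $i,j\in[n]$.

Each row, column or diagonal is a disjoint union of the in-range parts of lines of tiles. The total time is $O(N)\cdot\widetilde O(N^{3-\gamma})=\widetilde O(n^{2-\gamma/2})$, times $\mathrm{poly}(D)$. ∎

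**Remark 8** (The exponent for additive biases). For the score $\langle q,k\rangle+\beta$, each application of Theorem 5 in Lemma 6 has at most two breaks, each with $p\le d+3$. The bias occupies a single coordinate of $h_c$, so the determinant (3) is an affine function of at most $p$ biases. The next level of the recursion therefore has dimension at most $p+1$. Applying (4) twice gives $C=O(d^4)$, and so $\gamma=\Omega(d^{-4})$.

## 3 Approximating the Attention Gradients

Gradients with respect to keys and values involve the transpose of the attention matrix. This is the source of the factor $n$ in the error of Haris (2024). Lemma 6 handles all directions alike, so the transpose costs us nothing.

**Lemma 9** (Gradients). *Let $\xi$ be a coordinate of the feature vector carried by a line $\Lambda$, and let $R(x)$ be the row of an entry $x$. Then*
$$
\frac{\partial\phi}{\partial\xi}=\sum_{x\in\Lambda}P(x)\,D^O_{R(x)}\Big[\big(G(x)-O_{R(x)}\big)\,\partial_\xi F(x)+\partial_\xi G(x)\Big]. \tag{6}
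$$

*Proof.* Differentiating (1) gives $\partial O_R/\partial G(x)=P(x)$ and $\partial O_R/\partial F(x)=P(x)(G(x)-O_R)$ for $x\in R$. The coordinate $\xi$ affects only the entries of $\Lambda$. Apply the chain rule. ∎

*Proof of Theorem 3.* Use Theorem 2 to compute $\widehat O_R$ within $\varepsilon'$ of $O_R$. Replacing $O_R$ by $\widehat O_R$ changes (6) by at most $n2^{O(\lambda)}\varepsilon'$. This is at most $\varepsilon/2$ for $\varepsilon'=\varepsilon2^{-O(\lambda)}$.

Store $D^O_R$ and $\widehat O_R$ as row features. The factor multiplying $P(x)$ in (6) is now a fixed piecewise polynomial. For each of the constantly many feature coordinates, Lemma 6 evaluates (6) on all lines within $\varepsilon/2$. ∎

## 4 Autoregressive Generation

The algorithm of Section 2 needs all queries at once. During generation we instead run it on artificial queries, chosen so that their answers suffice for whichever query arrives.

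### 4.1 An Index for One Tile

**Lemma 10.** *Fix $d$. There is $\gamma>0$ with the following property. Given keys $k_{ac}$, values $v_{ac}$, biases $\beta_{bc}$ and sets $A_a\subseteq[N]$, for $a,b,c\in[N]$, one can build an index in expected time $\widetilde O(N^{3-\gamma})$. For any $(a,b)$ with $A_a\neq\emptyset$ and any $\lambda$-bit vector $q$, put $s_c=\langle q,k_{ac}\rangle+\beta_{bc}$. In time $\widetilde O(N^{1-\gamma})$ the index returns*
$$
M=\max_{c\in A_a}s_c\quad\text{exactly, and}\quad\sum_{c\in A_a}e^{s_c-M}(1,v_{ac})\quad\text{within entrywise error }\varepsilon.
$$

*Proof.* Append $c$ to $k_{ac}$ and $0$ to $q$. We may then assume that $d\ge2$ and that the keys for each $a$ are distinct. Let $\rho$ be a large constant and $\kappa>0$ a small one, and assume $N$ is large.

*A tree for each $a$.* Each node holds a set $A$ of keys, and the root holds $A_a$. A node is a leaf if $|A|\le\sqrt N$ or its depth is $\lfloor\kappa\log_{2\rho}N\rfloor$.

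At any other node, apply Lemma 12 with $s=\lfloor|A|/\rho\rfloor$. This partitions $A$ into between $\rho/2$ and $2\rho$ classes, each of size at least $|A|/(2\rho)$. Every halfspace splits $O(\rho^{1-1/d})$ classes, and we choose $\rho$ so that this number is less than $\rho/(4d+4)$.

Pick one representative from each class, and let $o$ be a centerpoint of the representatives (Lemma 13). For each class $B$, the node has a child holding $A\setminus B$. The tree has $O(N^\kappa)$ nodes, and every leaf holds $N^{1-\Omega(1)}$ keys.

*Data for each internal node and each $b$.* Let $(w,\mu)$ be an optimal solution of the linear program
$$
\text{minimize }\mu\quad\text{subject to}\quad \sigma_c:=\langle w,k_{ac}-o\rangle+\beta_{bc}-\mu\le0\quad\text{for all }c\in A. \tag{7}
$$
An optimum exists because $o$ lies in the convex hull of the keys in $A$. We store $w$ and $\mu$. For every class $B$ and every monomial $k^\omega$ of degree at most $8\tau$, we also store
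$$
\sum_{c\in B}\widehat e(\sigma_c)\,k_{ac}^{\omega}\,(1,v_{ac}). \tag{8}
$$
Appendix B proves the following.

**Lemma 11.** *For small enough $\kappa$, the trees and all the data in (7) and (8) can be computed in expected time $\widetilde O(N^{3-\kappa})$.*

*Answering a query.* At an internal node, put
$$
m=\mu+\langle q,o\rangle,\qquad f(k)=\langle q-w,k-o\rangle.
$$
For all $c\in A$ we have
$$
s_c=m+\sigma_c+f(k_{ac}),\qquad\text{and}\qquad m\le M. \tag{9}
$$
The identity follows by expanding. The inequality holds because $(q,\,M-\langle q,o\rangle)$ is feasible in (7).

> **Algorithm 2: Querying the index**
> 1. Start at the root of the tree for $a$.
> 2. At an internal node, find a class $B$ on which $f\le0$, and on which either $f\ge-\tau$ throughout or $f<-\tau$ throughout. Record $(m,f,B)$ and move to the child $A\setminus B$.
> 3. At the leaf, compute all remaining scores directly.
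> 4. Let $M$ be the largest of the leaf scores and the recorded values $m$.
> 5. Return $M$ and the sum of the leaf terms $\widehat e(s_c-M)(1,v_{ac})$ and the class terms (10).

The class in Step 2 exists. The set $\{f\le0\}$ is a closed halfspace containing $o$, or the whole space, so it contains at least $\rho/(2d+2)$ representatives. Fewer than that many classes are split by $\{f\le0\}$ or by $\{f\ge-\tau\}$. Since splitting refers to the enclosing simplices (Appendix A), the class is found with constantly many tests.

Step 4 is correct by (9). Every recorded $m$ is at most the true maximum, and every key of a recorded class has score at most the corresponding $m$.

For a recorded class, all three of $m-M$, $\sigma_c$ and $f(k_{ac})$ are nonpositive. By (2) and (9), the quantity
$$
\widehat e(m-M)\sum_{c\in B}\widehat e(\sigma_c)\,\widehat e\big(f(k_{ac})\big)\,(1,v_{ac}) \tag{10}
$$
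approximates the contribution of $B$ within $7|B|2^\lambda e^{-\tau}$. On $B$, the function $\widehat e(f(k))$ is either zero or the polynomial $E(f(k))$. So (10) is a linear combination of the stored moments (8) and takes time $\widetilde O(1)$.

The recorded classes and the leaf partition $A_a$. We round each term to precision $e^{-\tau}$ before adding. Taking $\tau=O(\lambda+\log(1/\varepsilon))$ gives total error at most $\varepsilon$. The query visits $O(\log N)$ nodes and scans one leaf, which takes time $\widetilde O(N^{1-\Omega(1)})$. ∎

### 4.2 Runtime Analysis

*Proof of Theorem 4.* Let $N=\lceil n^{1/4}\rceil$ and divide the positions into epochs of length $N^2$. When the epoch starting at $i_0$ begins, all keys $j<i_0$ are known. Apply the tiling (5) with this $N$ and $i_0$. It gives $O(n/N)$ tiles. In each tile, let $A_a$ consist of the indices $c$ with $1\le Na+c<i_0$, and build the index of Lemma 10.

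The construction costs $\widetilde O(nN^{2-\gamma})$ per epoch, or $\widetilde O(nN^{-\gamma})$ per token.

When token $i$ arrives, query every tile, at total cost $\widetilde O(nN^{-\gamma})$. Score the at most $N^2$ keys of the current epoch directly. Rescale all partial sums to the overall maximum, add them, and divide. The exact denominator is at least $1$, so tile errors of $\varepsilon2^{-O(\lambda)}$ give final error at most $\varepsilon$.

For $k$NN attention, sort the tiles by their exact maxima, with ties going to the earlier tile. For a fixed query, the tiles are consecutive intervals of keys. A key outside the first $k$ tiles is therefore outranked by at least $k$ keys. Scanning those $k$ tiles and the current epoch finds the exact top $k$ keys in additional time $\widetilde O(kN+N^2)$.

Randomness affects only the running time of the construction. The guarantees therefore hold for adaptively chosen tokens. ∎

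## 5 Conclusion

In fixed dimension, every attention mechanism with a piecewise polynomial score can be evaluated and differentiated polynomially faster than brute force. This holds at any temperature, for any number of neighbors, and with arbitrary relative or pairwise features. With additive biases, generation is also sublinear per token.

Two questions remain open. First, can the saving $\Omega(d^{-4})$ be raised to the $\Omega(1/d)$ known without positional terms? Second, is sublinear generation possible when the query interacts with the position, as in $\langle q_i,k_j+r_{i-j}\rangle$? Our index does not cover that case, because its trees must be built from the keys alone.

## Appendix

### A Preliminaries

**Lemma 12** (Simplicial partitions; Matoušek, 1992). *Fix $d\ge2$. Let $A\subset\mathbb R^d$ be finite and $2\le s<|A|$. Then $A$ can be partitioned into classes with sizes in $[s,2s)$, each enclosed in a relatively open simplex, so that every hyperplane crosses $O((|A|/s)^{1-1/d})$ simplices. Here "crosses" means "meets but does not contain". If $|A|/s$ is bounded by a constant, the partition is computable with $O(|A|)$ operations.*

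We say that an open or closed halfspace *splits* a class if it contains some but not all of the class's simplex. In that case its boundary crosses the simplex.

**Lemma 13** (Centerpoints; Rado, 1946). *For any $m$ points in $\mathbb R^d$, there is a point $o$ in their convex hull such that every closed halfspace containing $o$ contains at least $m/(d+1)$ of them.*

One can take any vertex of the intersection of the convex hulls of all subsets with more than $dm/(d+1)$ points. For constant $m$ and $d$, such a vertex has rational coordinates of $O(\lambda)$ bits and is found in time $\widetilde O(1)$.

**Lemma 14** (Optimization from separation; Grötschel, Lovász and Schrijver, 1988, Theorem 6.4.9). *Consider a feasible linear program with finite optimum, whose objective and inequalities each have encoding length at most $\varphi$. Suppose an oracle, given a rational point, returns a violated inequality or reports that there is none. Then an exact optimal solution can be found with time and oracle calls polynomial in $\varphi$ and the dimension.*

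### B Proof of Lemma 11

There are $N$ trees with $O(N^\kappa)$ nodes each. By Lemmas 12 and 13, building them takes time $\widetilde O(N^{2+\kappa})$.

Address a node by the sequence of child numbers leading to it from the root. There are $O(N^\kappa)$ addresses. Fix one address, and process the corresponding nodes for all pairs $(a,b)$ together, in a grid layout of order three whose rows are the pairs $(a,b)$. Membership of $c$ in the node's set, or in a given class, is a $0/1$ feature of $(a,c)$. If tree $a$ has no internal node at this address, these features are zero and its rows are skipped.

*Solving (7).* Run Lemma 14 on all the programs in lockstep. This takes $\widetilde O(1)$ rounds. In each round, every row proposes a rational point $(w,\mu)$. Let $\delta>0$ be a common denominator of $w$ and $\mu+\langle w,o\rangle$. Then
$$
\delta\sigma_c=\langle\delta w,k_{ac}\rangle+\delta\beta_{bc}-\delta\big(\mu+\langle w,o\rangle\big)
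$$
is a fixed polynomial in $k_{ac}$, $\beta_{bc}$ and integer row features of length $\widetilde O(1)$.

Given a cutoff $\theta_{ab}$ for each row, Theorem 5 counts in every row the members $c\le\theta_{ab}$ with $\sigma_c>0$. Binary search on the cutoffs finds a violated inequality in every row that has one. Each round thus uses $O(\log N)$ applications of Theorem 5.

*Computing (8).* Fix a class number, a monomial and a value coordinate. Multiply the summand of (8) by the class indicator and by $\delta^{8\tau}$, where $\delta$ is now the denominator for the optimal solution. The result is a piecewise polynomial of degree $O(\tau)$ in the features, with the single break $\delta\sigma_c+\delta\tau$. One application of Theorem 5 sums it over every row, and we then divide by $\delta^{8\tau}$. There are $\widetilde O(1)$ choices of class, monomial and coordinate.

Let $\gamma_0\le1$ be an exponent for which Theorem 5 holds in all these applications. It does not depend on $\kappa$. The total expected time is $\widetilde O(N^{3-\gamma_0+\kappa})$, and we take $\kappa=\gamma_0/2$. ∎

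### C Positional Attention Contains Tropical Products

Let $k_j$ and $\beta_m$ be integers of magnitude at most $B$, where $B\ge1$. Put $G=k_j+\beta_{i-j}$ and $F=\theta G$, with $\theta=\lceil\ln(16nB)\rceil$. This is the first score in our table, in dimension one and with all queries equal.

In each row, the entries that do not attain the maximum have total softmax weight at most $ne^{-\theta}$. Their values differ from the maximum by at most $4B$. Hence
$$
\Big|O_i-\max_j\,(k_j+\beta_{i-j})\Big|\le\tfrac14 ,
$$
and rounding an output of error $1/8$ gives the $(\max,+)$-convolution.

The same argument with $G=k_{ac}+\beta_{bc}$ gives the $(\max,+)$ matrix product, and hence all-pairs shortest paths. Any proof of Theorem 2 must therefore yield polynomially faster algorithms for both problems. In ours, that power enters through Lemma 1.
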